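# Tight Bounds for Distributed Tracking via SPSA-based Consensus when the Topology Depends on the Estimates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The SPSA-based consensus algorithm tracks a drifting common minimum point of local losses that need not be strongly convex. We determine its best worst-case accuracy over constant gains when the topology switches within a finite set of strongly connected digraphs. The losses are quadratic with joint condition number $\kappa$, the dimension is at least two, the consensus step is an averaging, and the perturbation size is given and at least the drift $\delta$. If the switching is prescribed, or if the graphs share a stationary vector, the best residual with exact measurements has order $\kappa\delta$. For every other set of graphs, switching that depends on the estimates raises it to order $\kappa^2\delta$. The cause is exponential growth of the expected error once the consensus gain exceeds a threshold of order $1/\kappa$, whatever the step-size. One unreliable link suffices. Matching bounds are also obtained under bounded noise. The constants may depend on the graphs, the dimension and the perturbation law.**

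## I. INTRODUCTION

Sensors in a network often observe only a projection of a moving state, and only through the values of a loss function. *Simultaneous perturbation stochastic approximation* (SPSA) suits this situation. It uses two values per iteration [2] and tolerates bounded noise with no useful statistical properties [3]. Erofeeva, Granichin, Amelina, Ivanskiy and Jiang [1] combined it with a local voting protocol in order to dispense with strong convexity of the local losses. Their problem statement mentions switching topologies, and their noise may depend on the past. Their theorem concerns one fixed graph.

An extension to switching graphs looks plausible. All losses in [1] have the same minimum point, so unequal weighting of the agents does not move the solution. For consistent linear equations, deterministic methods do converge under arbitrary switching among strongly connected digraphs [4]. We show exactly when such an extension preserves the order of the tracking error, and how much is lost otherwise.

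Upper bounds for variants of the algorithm were obtained in [5], [6]. Rates for static zeroth-order problems with a fixed doubly stochastic matrix are given in [7]. For one agent with exact gradients, the tight tracking error of gradient descent has order $\kappa\delta$ [8]. It was recently shown that a periodic sequence of digraphs can remove the linear speedup of stochastic Push–Pull [9].

The closest works allow the weights to depend on the past. Convergence with decreasing step-sizes is proved in [10] for weights that are column-stochastic in conditional expectation. In [11], weights that are not doubly stochastic are shown to change the limit points. In [12], a constant step-size leads to divergence because two agents with conflicting objectives eventually stop communicating. In our instability examples the agents have the same minimum point, the graph is strongly connected at every step, and all measurements and messages are exact.

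The mechanism is selection. A random perturbation moves an estimate along directions that its owner barely observes, and the network can then favor the agents that happened to move the wrong way. The idea that selection turns fluctuations into motion is familiar from particle systems [13], and attacks with forged messages also exploit the variance of honest updates [14]. Here the algorithm generates the fluctuations itself, in proportion to its error. This feedback produces a stability threshold and an extra factor $\kappa$ in the residual. To our knowledge, neither has been established before.

Section II fixes notation, and Sections III and IV describe the problem and the algorithm. Section V states the results. Section VI treats the example simulated in [1], and Section VII concludes. The main proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

There are $n\ge2$ agents, indexed by superscripts. An adjacency matrix $A=[a^{i,j}]$ is nonnegative with zero diagonal, and $a^{i,j}>0$ means that $i$ hears $j$. Its Laplacian acts by
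$$(\mathcal L(A)x)^i=\sum_j a^{i,j}(x^i-x^j).$$
Matrices of size $n\times n$ act in the same way on stacked vectors $x=\mathrm{col}\{x^1,\dots,x^n\}$ with $x^i\in\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean, and $z(x)=\max_{i,j}\|x^i-x^j\|$ is the *disagreement* of $x$.

A strongly connected graph has a unique probability vector $\pi(A)$ with $\pi(A)^{\mathrm T}\mathcal L(A)=0$. This *stationary vector* has positive entries. We call a set $\mathcal A$ of such graphs *co-balanced* if all its members have the same stationary vector.

## III. PROBLEM STATEMENT

Let $d\ge2$. At time $t=1,2,\dots$, agent $i$ chooses a point $\mathbf x_t^i\in\mathbb R^d$ and observes
$$y_t^i=f_t^i(\mathbf x_t^i)+v_t^i,\tag{1}$$
where $v_t^i$ is noise and
$$f_t^i(\mathbf x)=\tfrac12\langle \mathbf x-\theta_t,H^i(\mathbf x-\theta_t)\rangle .\tag{2}$$
The symmetric matrices $H^i$ are unknown and may be singular. Up to scaling, this includes the squared projections used as examples in [1]. Every agent has to estimate $\theta_t$ from its own observations and the current estimates of its neighbors.

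## IV. SPSA-BASED CONSENSUS ALGORITHM

Fix nonrandom initial estimates and $\alpha,\beta,\gamma>0$. Iteration $k=0,1,\dots$ of the algorithm of [1] uses a graph $A_k$ and random vectors $\Delta_k^i$:
$$\begin{cases}\mathbf x^i_{2k+1}=\widehat\theta_k^i-\beta\Delta_k^i,\qquad \mathbf x^i_{2k+2}=\widehat\theta_k^i+\beta\Delta_k^i,\\[2pt]
\widehat\theta^i_{k+1}=\widehat\theta^i_k-\alpha\Big[\Delta_k^i\dfrac{y^i_{2k+2}-y^i_{2k+1}}{2\beta}+\gamma\sum_j a_k^{i,j}(\widehat\theta_k^i-\widehat\theta_k^j)\Big].\end{cases}\tag{3}$$
We call $h=\alpha\gamma$ the *consensus gain*. Put $\eta=\alpha/d$, $W_k=I-h\mathcal L(A_k)$ and $H=\mathrm{diag}(H^1,\dots,H^n)$. Further, let
$$\vartheta_k=\tfrac12(\theta_{2k+1}+\theta_{2k+2}),\qquad \omega_k=\theta_{2k+2}-\theta_{2k+1},\qquad \tilde v_k^i=v^i_{2k+2}-v^i_{2k+1},$$
and let $e_k^i=\widehat\theta_k^i-\vartheta_k$. By (2), the difference of the two observations equals $\langle H^ie_k^i,2\beta\Delta_k^i-\omega_k\rangle+\tilde v_k^i$. Hence
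$$e_{k+1}=(W_k-\eta H)e_k+\xi_k-\tau_k,\tag{4}$$
where $\tau_k=\mathbf 1_n\otimes(\vartheta_{k+1}-\vartheta_k)$ and
$$\xi_k^i=\big(\eta I-\alpha\Delta_k^i(\Delta_k^i)^{\mathrm T}\big)H^ie_k^i-\alpha\Delta_k^i\,\frac{\tilde v_k^i-\langle H^ie_k^i,\omega_k\rangle}{2\beta}.\tag{5}$$

## V. ASSUMPTIONS AND MAIN RESULTS

Let $\{\mathcal F_k\}$ be a filtration, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$.

*1:* $0\preceq H^i\preceq I$ and $\sum_iH^i\succeq\kappa^{-1}I$, where $\kappa\ge1$.

*2:* The path $\{\theta_t\}$ is nonrandom, and $\|\theta_t-\theta_{t-1}\|\le\delta\le\beta$.

*3:* The noise difference $\tilde v_k^i$ is $\mathcal F_k$-measurable, and $|\tilde v_k^i|\le c_v$. We write $s=c_v/\beta$.

*4:* The vectors $\Delta_k^1,\dots,\Delta_k^n$ are $\mathcal F_{k+1}$-measurable, mutually independent and independent of $\mathcal F_k$. They have a fixed symmetric law with $\|\Delta\|=1$ and $\mathbb E\Delta\Delta^{\mathrm T}=I/d$.

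*5:* The matrix $A_k$ is $\mathcal F_k$-measurable and belongs to a finite set $\mathcal A$ of strongly connected graphs with weighted in-degrees at most one. Moreover, $h\le h_0$ for a fixed $h_0<1$, so that $W_k$ is stochastic.

*Examples.* Assumption 4 covers the Bernoulli vectors of [1], uniform directions, and random signed coordinate vectors. A single graph is co-balanced, and so is any set of graphs with symmetric weights. In contrast, suppose that $A'$ arises from $A$ by deleting one arc $j\to i$, and both are strongly connected. The $j$-th entry of $\pi(A)^{\mathrm T}\mathcal L(A')$ equals $\pi^i(A)a^{i,j}\neq0$. Thus $\{A,A'\}$ is not co-balanced.

*Definition.* For given $\mathcal A,\kappa,\delta,c_v,\beta$ and perturbation law, the *worst-case residual under adapted switching* is
$$R_{\rm ad}(\alpha,\gamma)=\sup\ \limsup_{k\to\infty}\Big(\mathbb E\sum_i\|\widehat\theta_k^i-\theta_{2k}\|^2\Big)^{1/2}.$$
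The supremum is over initial estimates and over all losses, paths, noises and graph sequences satisfying Assumptions 1–5. The residual $R_{\rm pr}$ under *prescribed switching* is defined in the same way with nonrandom $\{A_k\}$.

Below, $c$ and $C$ are positive constants that depend only on $\mathcal A$, $d$, $h_0$ and the law of $\Delta$. They may change from line to line. The sign $\asymp$ means equality up to such constants.

*Theorem 1:* Under Assumptions 1–5 there are constants $c,C$ with the following properties.

a) *If* $\alpha\le c$ and $h\le c$, *then* $R_{\rm pr}<\infty$. If, in addition, $\mathcal A$ is co-balanced or $h\le c/\kappa$, then $R_{\rm ad}<\infty$. In each case the residual is zero when $\delta=c_v=0$.

b) *If* $\mathcal A$ is not co-balanced and $h\ge C/\kappa$, *then* $R_{\rm ad}=\infty$ for every $\alpha>0$. Indeed, $\mathbb E\|e_k\|$ grows exponentially in an instance with a motionless target and no noise.

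*Theorem 2:* Let
$$\Psi(x)=\kappa x+(\kappa^2s^2x)^{1/3}.$$
*If* Assumptions 1–5 hold and $\delta>0$, *then*
$$\inf_{\alpha,\gamma}R_{\rm pr}\asymp\Psi(\delta),\qquad
\inf_{\alpha,\gamma}R_{\rm ad}\asymp\begin{cases}\Psi(\delta),&\mathcal A\text{ co-balanced},\\ \Psi(\kappa\delta),&\text{otherwise}.\end{cases}\tag{6}$$
The infima are over all $\alpha,\gamma>0$ with $\alpha\gamma\le h_0$.

Both theorems are proved in the Appendix.

*Remarks.* 1. Without a common stationary vector, adapted switching costs as much as a target that moves $\kappa$ times faster. The switching rule in the proof uses two graphs, independent coin tosses and the sign of one linear function of the differences between estimates. It does not know $\theta_t$ or future perturbations.

2. Theorem 2 includes the fixed graph of [1]. The losses (2) satisfy the loss assumptions of [1] with constants independent of $\kappa$, while the residual is at least $c\kappa\delta$. Thus a joint curvature condition such as Assumption 1 has to be added to Theorem 1 of [1], and its constant has to enter the bound.

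3. The extra factor $\kappa$ is caused by the randomization. If $\xi_k$ is removed from (4), inequality (9) below, with $\eta=h=c$, gives a residual of at most $C\kappa\delta$ under any switching.

## VI. EXAMPLE

The network simulated in [1] permits a direct calculation, which does not use the normalizations of Section V. Let $n=d$ be even, and let agent $i$ measure the square of the $i$-th coordinate of $\mathbf x-\theta_t$. Take $\theta_t\equiv0$ and no noise. Let $\Delta_k^i=\epsilon^i/\sqrt n$, where $\epsilon^i$ is a fresh vector of independent signs.

The graph is complete. We take $\alpha\gamma=1/n$, the limit as $\alpha\to0$ of the center of the interval allowed by condition (6) of [1]. The unit weights are replaced by adapted weights
$$a_k^{i,j}=a_k^j\in[1-\rho,1+\rho],\qquad \sum_ja_k^j=n,\qquad 0\le\rho<1 .$$

*Proposition 1: If* $\rho>2/\sqrt{n-1}$, *then* for some initial estimates and weights the expected error grows exponentially for every $\alpha>0$. If $\rho<1/\sqrt n$ and $\alpha$ is small enough, the error tends to zero in mean square for all such weights.

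*Proof:* Let $\mu_k=\frac1n\sum_ja_k^j\widehat\theta_k^j$, and let $r_k^i$ be the $i$-th coordinate of $\widehat\theta_k^i$. Algorithm (3) becomes
$$\widehat\theta^i_{k+1}=\mu_k-2\eta r_k^i\epsilon^i_i\epsilon^i,\qquad r_{k+1}=\mu_k-2\eta r_k .$$
Let $S_k$ be the sum of the coordinates of $\mu_k$. The coordinate sum of $\widehat\theta^i_{k+1}$ is $T^i=S_k-2\eta r_k^i(1+Z^i)$, where the $Z^i$ are independent sums of $n-1$ signs.

Split the agents into fixed pairs. In each pair give weight $1+\rho$ to the agent with the larger coordinate sum, and $1-\rho$ to the other. Then
$$S_{k+1}=\frac1n\sum_iT^i+\frac\rho n\sum_{\text{pairs}}|T^i-T^j| .$$
Adding a constant to a symmetric variable does not decrease its mean absolute value. Khintchine's inequality $\mathbb E|\langle\epsilon,x\rangle|\ge\|x\|/\sqrt2$ [15] therefore gives $\mathbb E_k|T^i-T^j|\ge\eta\sqrt{n-1}\,(|r_k^i|+|r_k^j|)$. Hence
$$\mathbb E_kS_{k+1}\ge S_k+\frac\eta n\big(\rho\sqrt{n-1}-2\big)\|r_k\|_1 .$$
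Since $S_k\le\|r_{k+1}\|_1+2\eta\|r_k\|_1$, we obtain $\mathbb ES_{k+2}\ge(1+g)\mathbb ES_k$ for a fixed $g>0$. Starting from $\widehat\theta_0^i=\mathbf 1_n$ proves the first claim.

For arbitrary weights, the bound $\mathbb E_k|\langle\epsilon^j,\mu_k\rangle|\le\|\mu_k\|$ gives
$$\mathbb E_k\|\mu_{k+1}\|^2\le\|\mu_k\|^2-\frac{4\eta}n\big(\langle r_k,\mu_k\rangle-\rho\sqrt n\,\|r_k\|\|\mu_k\|\big)+C\eta^2\|r_k\|^2,$$
where $C$ depends on $n$. Also $\|r_{k+1}-\mu_{k+1}\|\le C\eta\|r_k\|$. For $V_k=\|\mu_k\|^2+\|r_k-\mu_k\|^2$, Young's inequality yields
$$\mathbb E_kV_{k+1}\le\Big(1-\frac{4\eta}{n}(1-\rho\sqrt n)+C\eta^2\Big)\|\mu_k\|^2+\Big(\frac14+C\eta^2\Big)\|r_k-\mu_k\|^2 .$$
This is a contraction for small $\eta$, which proves the second claim. ■

Thus the tolerable variation of the weights has order $1/\sqrt n$. For the ten agents of [1], the weights $0.3$ and $1.7$ already cause divergence. Yet the Laplacian of each graph used has second eigenvalue $n$ and spectral norm $n\sqrt{1+\rho^2}$. Each graph, taken alone, therefore meets conditions (5) and (6) of [1] for small $\alpha$.

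## VII. CONCLUSIONS

For quadratic losses, SPSA-based consensus keeps its order of accuracy under adapted switching exactly when the graphs share a stationary vector. Otherwise the consensus gain must be reduced to order $1/\kappa$, and the effective drift is multiplied by $\kappa$. The lower bounds cover all constant gains and perturbation laws allowed by Assumptions 4 and 5. They concern algorithm (3), and they do not exclude better protocols with extra memory or messages.

## APPENDIX

Put $\nu=\min\{\eta,h\}$, $Q(x)=\langle x,Hx\rangle$ and $D(x)=hz(x)^2+\eta Q(x)$. Assumption 1 gives $\|Hx\|^2\le Q(x)$ and
$$\kappa^{-1}\|x^j\|^2\le\sum_i\langle x^j,H^ix^j\rangle\le2Q(x)+2nz(x)^2 .$$
Consequently,
$$\|x\|^2\le C\kappa\big(Q(x)+z(x)^2\big)\le C\frac\kappa\nu D(x).\tag{7}$$
Assumptions 2–4 give
$$\mathbb E_k\xi_k=0,\qquad\|\xi_k\|\le C\eta(\|He_k\|+s),\qquad\|\tau_k\|\le C\delta.\tag{8}$$

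The first two lemmas use the standard method of absolute probability sequences and weighted quadratic functions; see [16]. We prove them to obtain constants uniform in $h$.

*Lemma 1:* For every sequence in $\mathcal A$,
$$z(W_{k-1}\cdots W_lx)\le C\exp(-ch(k-l))\,z(x).$$
There are probability vectors $\pi_k$, measurable functions of the sequence, with $\pi_k^i\ge c$ and $\pi_k^{\mathrm T}=\pi_{k+1}^{\mathrm T}W_k$. If $\mathcal A$ is co-balanced, they equal its stationary vector.

*Proof:* Let $N=\lceil1/h\rceil$, so that $(1-h)^N\ge c$. Take a nonnegative vector whose entries are at least one on a nonempty proper set $S$ of agents, and apply $N$ consecutive matrices. The entries on $S$ stay above $c$.

At every step some arc leaves $S$. Some agent outside $S$ is therefore the head of such an arc in at least $N/n$ steps. Its final entry is at least $(N/n)ha_{\min}(1-h)^N\ge c$, where $a_{\min}$ is the least positive weight in $\mathcal A$.

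By induction, all entries of a product of $(n-1)N$ matrices are at least $c$. Such a product contracts $z$ by the factor $1-c$, and no stochastic matrix increases $z$. This proves the inequality. It also shows that $W_K\cdots W_k$ tends, as $K\to\infty$, to a matrix $\mathbf 1_n\pi_k^{\mathrm T}$ with entries at least $c$. The remaining claims follow from this limit. ■

Write $\|x\|_k^2=\sum_i\pi_k^i\|x^i\|^2$. Note that $\pi_k$ depends on future graphs.

*Lemma 2: If* $\eta,h\le c$, *then* for all $x,p$ and every graph sequence,
$$\|(W_k-\eta H)x+p\|_{k+1}^2\le\|x\|_k^2-cD(x)+C\frac\kappa\nu\|p\|^2.\tag{9}$$

*Proof:* The variance identity for row $i$ of $W_k$ gives
$$\|(W_kx)^i\|^2\le\sum_jW_k^{i,j}\|x^j\|^2-h(1-h)\sum_ja_k^{i,j}\|x^i-x^j\|^2 .$$
Summing with weights $\pi_{k+1}^i$ and using connectivity, we get $\|W_kx\|_{k+1}^2\le\|x\|_k^2-chz(x)^2$. The terms containing $H$ add at most
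$$-c\eta Q(x)+C\eta hz(x)\sqrt{Q(x)}+\eta^2Q(x).$$
The last two terms are at most $C(\sqrt{\eta h}+\eta)D(x)$, which proves (9) for $p=0$. A nonzero $p$ adds at most $2\|x\|\|p\|+\|p\|^2$. Apply (7) and Young's inequality. ■

*The switching rule.* Suppose that $A,A'\in\mathcal A$ satisfy $w=\pi(A')-\pi(A)\ne0$. The entries of $w$ sum to zero, so we may number the agents so that $w^1w^2\neq0$.

By Fubini's theorem there is a unit vector $\mathbf b$ with $P(\langle\Delta,\mathbf b\rangle=0)=0$. The matrix $\mathbb E\langle\Delta,\mathbf b\rangle^2\Delta\Delta^{\mathrm T}$ is then positive definite, so
$$\mathbb E\langle\Delta,\mathbf b\rangle^2\langle\Delta,u\rangle^2\ge c\|u\|^2\quad\text{for all }u.\tag{10}$$
Let $q_k^i=\langle\mathbf b,e_k^i\rangle$, and put
$$\varepsilon=\min\Big\{\frac{|w^1|}8,\frac{|w^2|}8,\frac1{16d}\Big\},\qquad m=\lceil\varepsilon/h\rceil .$$
Thus $(m-1)h<\varepsilon\le mh<2$.

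The graph is constant on each block $I_j=\{jm,\dots,jm+m-1\}$ and equals $A$ on $I_0$. At the start of block $j\ge1$, toss an independent coin $\chi_j$ with $P(\chi_j=1)=\lambda$. If $\chi_j=0$, keep the graph. If $\chi_j=1$, use $A'$ when $w^{\mathrm T}q_{jm}>0$, and $A$ otherwise. Here $\mathcal F_k$ is generated by the perturbations before iteration $k$ and the coins with $jm\le k$.

The next lemma shows that this rule converts fluctuations into a drift, even when their size depends on the state.

*Lemma 3:* For each $K\ge1$ there is $\lambda\in(0,1)$ with the following property. Let $q_0=q_*\mathbf 1_n$ and
$$q_{k+1}=W_kq_k+g_k+p_k,$$
where $g_k,p_k$ are determined by $\mathcal F_k$ and the perturbations of iteration $k$. Let $g_k^i=0$ for $i>2$, and let $g_k^1,g_k^2$ be independent and centered given $\mathcal F_k$. Put $\sigma_k=(\mathbb E_k\|g_k\|^2)^{1/2}$.

*If* a number $B\ge0$ and $\mathcal F_{jm}$-measurable variables $M_j\ge0$ satisfy, for all $j$ and $J$,
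$$\mathbb E_{jm}\|g_k\|^4\le M_j^4\ \ (k\in I_j),\qquad\sum_{j<J}\mathbb EM_j\le K\Big(B+\frac1m\sum_{k<Jm}\mathbb E\sigma_k\Big),\tag{11}$$
*then*, with constants that may also depend on $K$,
$$\mathbb E\|q_{Jm}\|\ge q_*+c\sqrt m\sum_{j<J}\mathbb EM_j-C\Big(\sqrt m\,B+\sum_{k<Jm}\mathbb E\|p_k\|\Big).\tag{12}$$

*Proof:* Denote $\Sigma=\sqrt m\sum_{j<J}\mathbb EM_j$, and let $\Gamma$ be the last bracket in (12). Put $X_j=q_{jm}$ and $U_j=(W_{jm})^m$. Then
$$X_{j+1}=U_jX_j+N_j+P_j,\qquad N_j=\sum_{l<m}(W_{jm})^{m-1-l}g_{jm+l},$$
where $P_j$ is the same sum with $p$ in place of $g$. We have $\sum_{j<J}\mathbb E\|P_j\|\le C\Gamma$.

Burkholder's inequality for martingale differences, $\mathbb E|\sum d_l|^4\le C\,\mathbb E(\sum d_l^2)^2$ [17], gives $\mathbb E_{jm}\|N_j\|^4\le Cm^2M_j^4$. In particular, $\sum_{j<J}\mathbb E\|N_j\|\le C\Sigma$.

*Step 1: $w^{\mathrm T}X_j$ fluctuates.* For $l<m$, the absolute row sums of $(W_{jm})^l-I$ are at most $2\varepsilon$. So the entries of $w^{\mathrm T}(W_{jm})^l$ differ from those of $w^{\mathrm T}$ by at most $4\varepsilon$, and the first two stay away from zero. By orthogonality and Jensen's inequality,
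$$\mathbb E_{jm}(w^{\mathrm T}N_j)^2\ge cm\bar\sigma_j^2,\qquad\bar\sigma_j=\frac1m\sum_{k\in I_j}\mathbb E_{jm}\sigma_k .$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$. Therefore, for any $t>0$,
$$\mathbb E_{jm}|w^{\mathrm T}N_j|\ge c\sqrt m\,\bar\sigma_j^3/M_j^2\ge c\sqrt m\,t^2(\bar\sigma_j-tM_j).$$
The resulting bound is trivial when $M_j=0$. Taking $t=1/(2K)$ and using (11), we obtain $\sum_{j<J}\mathbb E|w^{\mathrm T}N_j|\ge c\Sigma-C\Gamma$.

A centered variable $X$ satisfies $\mathbb E|a+X|\ge\frac12\mathbb E|X|$ for every constant $a$. Applying this conditionally on $\mathcal F_{jm}$ yields
$$\sum_{j=1}^J\mathbb E|w^{\mathrm T}X_j|\ge c\Sigma-C\Gamma.\tag{13}$$

*Step 2: the benefit of switching is nearly centered.* Let $\varsigma_j=1$ if block $j$ uses $A$, and $\varsigma_j=-1$ otherwise. Put $G_j=\varsigma_{j-1}w^{\mathrm T}X_j$. Since $w^{\mathrm T}\mathbf 1_n=0$,
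$$G_j=\sum_{l<j}\varsigma_{j-1}w^{\mathrm T}U_{j-1}\cdots U_{l+1}(N_l+P_l).$$
By Lemma 1, the row vector multiplying $N_l+P_l$ has norm at most $C\exp(-c(j-l))$.

Consider the event $\chi_{l+1}=\dots=\chi_{j-1}=0$. It is independent of $(\mathcal F_{lm},N_l)$. On this event the row vector equals $\varsigma_lw^{\mathrm T}(U_l)^{j-1-l}$, which is $\mathcal F_{lm}$-measurable, so $N_l$ contributes zero to the expectation. The complement has probability at most $\lambda(j-l)$ and is also independent of $N_l$. Summing over $j$ and $l$, we get
$$\sum_{j=1}^J|\mathbb EG_j|\le C\lambda\Sigma+C\Gamma.\tag{14}$$

*Step 3: the benefits accumulate.* The constants in (13) and (14) do not depend on $\lambda$. Since $2G_j^+=|G_j|+G_j$, a sufficiently small fixed $\lambda$ gives $\sum_{j=1}^J\mathbb EG_j^+\ge c\Sigma-C\Gamma$.

Let $\Phi_j=\pi(A_{jm})^{\mathrm T}X_j$. By the definition of the rule,
$$\Phi_j=\Phi_{j-1}+\pi(A_{(j-1)m})^{\mathrm T}(N_{j-1}+P_{j-1})+\chi_jG_j^+ .$$
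The coin $\chi_j$ is independent of $G_j$. Take expectations, sum over $j$, and use $\Phi_0=q_*$ and $\Phi_J\le\|X_J\|$. This gives (12). ■

*Proof:* [Theorem 1a] Under prescribed or co-balanced switching the vectors $\pi_k$ are nonrandom. For $V_k=\mathbb E\|e_k\|_k^2$, relations (4) and (7)–(9) give
$$\begin{aligned}V_{k+1}&\le V_k-c\,\mathbb ED(e_k)+C\frac\kappa\nu\delta^2+C\eta^2\big(\mathbb EQ(e_k)+s^2\big)\\&\le\Big(1-\frac{c\nu}\kappa\Big)V_k+C\Big(\frac\kappa\nu\delta^2+\eta^2s^2\Big).\end{aligned}$$
This proves the claim in these cases. For $\eta=h$ it gives
$$\limsup_k\,(\mathbb E\|e_k\|^2)^{1/2}\le C\big(\kappa\delta/h+s\sqrt{\kappa h}\big).\tag{15}$$

In general $\pi_{k+1}$ may be correlated with $\xi_k$, so we separate the noise first. Let
$$\zeta_0=0,\qquad\zeta_{k+1}=((1-h)I-\eta H)\zeta_k+\xi_k,\qquad x_k=e_k-\zeta_k .$$
Then
$$x_{k+1}=(W_k-\eta H)x_k+h(I-\mathcal L(A_k))\zeta_k-\tau_k .$$
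Put $Y_k=\mathbb E\|x_k\|_k^2$, $Z_k=\mathbb E\|\zeta_k\|^2$ and $D_k=\mathbb ED(x_k)$. Inequality (9) holds on every sample path. Together with (8), it gives
$$\begin{aligned}Y_{k+1}&\le Y_k-cD_k+C\frac\kappa\nu(h^2Z_k+\delta^2),\\ Z_{k+1}&\le(1-h)Z_k+C_1\eta^2(\mathbb E\|He_k\|^2+s^2).\end{aligned}$$
Let $\Lambda_k=Z_k$ if $\eta\le h$, and $\Lambda_k=Z_k+C_1\eta\,\mathbb EQ(e_k)$ otherwise. We claim that
$$\Lambda_{k+1}\le\Lambda_k-\frac h2Z_k+C\nu D_k+C(\delta^2+\eta^2s^2).\tag{16}$$
For $\eta\le h$, this follows from $\eta^2\|He_k\|^2\le2\eta D(x_k)+2\eta^2\|\zeta_k\|^2$. For $\eta>h$, expand $Q(e_{k+1})$ by (4) and apply Young's inequality:
$$\mathbb E_kQ(e_{k+1})\le Q(e_k)-\eta\|He_k\|^2+\frac C\eta\big(h^2z(e_k)^2+\delta^2\big)+C\eta^2s^2 .$$
The terms with $\|He_k\|^2$ cancel in $\Lambda_{k+1}$. Since $h^2z(e_k)^2\le2hD(x_k)+Ch^2\|\zeta_k\|^2$, we again obtain (16).

Now take $V_k=Y_k+C_2(\kappa h/\nu)\Lambda_k$, with $C_2$ large enough to absorb the term with $Z_k$ in the bound for $Y_{k+1}$. The coefficient of $D_k$ becomes $-c+CC_2\kappa h$. For sufficiently small $\kappa h$ we get
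$$V_{k+1}\le V_k-c\Big(D_k+\frac{\kappa h^2}\nu Z_k\Big)+C\frac\kappa\nu(\delta^2+h\eta^2s^2).$$
By (7), the first bracket is at least a positive multiple of $V_k$, uniformly in $k$. Also $\mathbb E\|e_k\|^2\le CV_k$, so the claim follows. For $\eta=h\le c/\kappa$ the multiple is at least $ch/\kappa$, and hence
$$\limsup_k\,(\mathbb E\|e_k\|^2)^{1/2}\le C\big(\kappa\delta/h+\kappa s\sqrt h\big).\tag{17}$$
■

The lower bounds use two nearly parallel sensors. Take a unit vector $\mathbf a\perp\mathbf b$ and $0<\varphi\le1/\sqrt2$. Let $\Pi_\perp$ be the orthogonal projection onto $\{\mathbf a,\mathbf b\}^\perp$, and put
$$\mathbf a_\pm=\sqrt{1-\varphi^2}\,\mathbf a\pm\varphi\mathbf b,\qquad\Pi^1=\mathbf a_+\mathbf a_+^{\mathrm T}+\Pi_\perp,\qquad\Pi^2=\mathbf a_-\mathbf a_-^{\mathrm T}.$$
Let $\Pi^i=0$ for $i>2$. These orthogonal projections satisfy
$$\sum_i\Pi^i\succeq2\varphi^2I,\qquad\|\Pi^i\mathbf b\|\le\varphi.\tag{18}$$

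*Proof:* [Theorem 1b] Take $\theta_t\equiv0$, no noise, and $e_0^i=\mathbf b$. If $\alpha>2d$, choose $H^i=I$ and a fixed graph. Then $\mathbb Ee_k^i=(1-\eta)^k\mathbf b$ with $\eta>2$, and we are done.

Otherwise choose $H^i=\Pi^i/(2d)$ with $\varphi^2=d/\kappa$, so that Assumption 1 holds by (18). Since $\varphi^2m\le2d/(\kappa h)$, the hypothesis makes $\varphi\sqrt m$ as small as we wish. Only the products $\alpha H^i$ and the gain $h$ enter the recursion. We may therefore rescale and assume $H^i=\Pi^i$ and $\alpha\le1$.

Use the switching rule above. Put
$$u_k^i=\eta\Pi^ie_k^i,\qquad r_k=\|u_k^1\|+\|u_k^2\|,\qquad z_k=z(e_k).$$
Then $e_{k+1}^i=(W_ke_k)^i-d\,\Delta_k^i\langle\Delta_k^i,u_k^i\rangle$. The recursion of Lemma 3 holds with $q_*=1$ and
$$p_k^i=-\langle\mathbf b,u_k^i\rangle,\qquad g_k^i=\langle\mathbf b,u_k^i\rangle-d\langle\Delta_k^i,\mathbf b\rangle\langle\Delta_k^i,u_k^i\rangle .$$
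By (10) and (18), for small $\varphi$,
$$\|p_k\|\le\varphi r_k,\qquad\|g_k\|\le(d+1)r_k,\qquad\sigma_k\ge cr_k.\tag{19}$$

We verify (11) with a constant $K$ independent of $\lambda,\alpha,h,\varphi$. Lemma 1 and $z_0=0$ give
$$z_{k+1}\le z_k+d\,r_k,\qquad z_k\le C\sum_{l<k}\exp(-ch(k-l))\,r_l.\tag{20}$$
Next,
$$u^i_{k+1}=\big[u_k^i-\alpha\Pi^i\Delta_k^i\langle\Delta_k^i,u_k^i\rangle\big]-\eta h\Pi^i(\mathcal L(A_k)e_k)^i .$$
The squared norm of the bracket is at most $\|u_k^i\|^2-\alpha\langle\Delta_k^i,u_k^i\rangle^2$. Its conditional fourth moment is therefore at most $(1-\eta)\|u_k^i\|^4$. Minkowski's inequality gives
$$(\mathbb E_kr_{k+1}^4)^{1/4}\le(1-\eta/4)r_k+2\eta hz_k .$$
Iterating, we obtain for $l<k$
$$\|r_k\|_{L^p}\le\|r_l\|_{L^p}+8h\max_{l\le t<k}\|z_t\|_{L^p},\qquad p=1,4.\tag{21}$$
This also holds conditionally on $\mathcal F_l$.

Let $\bar r_j=\max_{k\in I_j}(\mathbb E_{jm}r_k^4)^{1/4}$. By (20) and (21),
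$$\bar r_j\le r_{jm}+8h\big(z_{jm}+d(m-1)\bar r_j\big)\le r_{jm}+8hz_{jm}+\bar r_j/2 .$$
Thus the first condition in (11) holds with
$$M_j=16(d+1)(r_{jm}+hz_{jm}).$$

For the second condition, let $\bar z_j=\max_{k\in I_j}\mathbb Ez_k$. Since $mh\ge\varepsilon$, (20) gives $\sum_{j<J}\bar z_j\le C\sum_{k<Jm}\mathbb Er_k$. Averaging (21) over $l\in I_j$ gives
$$\mathbb Er_{(j+1)m}\le\frac1m\sum_{l\in I_j}\mathbb Er_l+8h\bar z_j .$$
As $h<2/m$, it follows that
$$\sum_{j<J}\mathbb EM_j\le C\Big(r_0+\frac1m\sum_{k<Jm}\mathbb Er_k\Big).$$
In view of (19), this is the second condition, with $B=r_0=2\eta\varphi$.

We also have $\sum_{k\in I_j}\mathbb E\|p_k\|\le\varphi m\,\mathbb EM_j$. Lemma 3 now gives
$$\mathbb E\|e_{Jm}\|\ge1-C\varphi\sqrt m+(c-C\varphi\sqrt m)\sqrt m\sum_{j<J}\mathbb EM_j .$$
For projections, $\sqrt{Q(e_k)}\le r_k/\eta$. Hence (7) and (18) imply $M_j\ge c\nu\varphi\|e_{jm}\|$. For small $\varphi\sqrt m$ we conclude that
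$$\mathbb E\|e_{Jm}\|\ge\frac12+c\nu\varphi\sqrt m\sum_{j<J}\mathbb E\|e_{jm}\| .$$
By induction, $\mathbb E\|e_{Jm}\|\ge\frac12(1+c\nu\varphi\sqrt m)^J$. One iteration increases $\|e_k\|$ by at most a bounded factor, so the growth extends to all $k$. ■

*Proof:* [Theorem 2] Let $R$ be either residual, and let $R'$ be the same quantity with $\vartheta_k$ in place of $\theta_{2k}$. Then $|R-R'|\le\frac32\delta\sqrt n$.

*Upper bounds.* Take $\eta=h$. Use (15) with $h=\min\{c,(\kappa\delta^2/s^2)^{1/3}\}$, and (17) with $h=\min\{c/\kappa,(\delta/s)^{2/3}\}$. When $s=0$, take the first entry of each minimum. The resulting bounds are $C\Psi(\delta)$ and $C\Psi(\kappa\delta)$.

*Lower bounds on a fixed graph.* Fix $A\in\mathcal A$, let $\pi=\pi(A)$, and assume $R<\infty$. For the path $\theta_t=(-1)^t\delta\mathbf b/2$ and zero initial estimates, (4) gives $\mathbb E\widehat\theta_k^i=0$. Hence $R\ge\delta\sqrt n/2$ and $R'\le4R$. It suffices to bound $R'$ from below.

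Let $\theta_t=t\delta\mathbf b$. The means $\mathbb Ee_k$ are bounded. By (4), a limit point $\bar e$ of their time averages satisfies
$$(h\mathcal L(A)+\eta H)\bar e=-2\delta\,\mathbf 1_n\otimes\mathbf b,\qquad\|\bar e\|\le R'.\tag{22}$$
For $H^i=I/\kappa$, averaging (22) with weights $\pi^i$ gives
$$R'\ge2\kappa\delta/\eta.\tag{23}$$

Now take $H^i=\Pi^i$ with $\varphi^2=1/(2\kappa)$, and put $u^i=\eta\Pi^i\bar e^i$. The same averaging gives $\sum_i\pi^iu^i=-2\delta\mathbf b$. By (18), $\|u^i\|\ge2\delta/\varphi$ for some $i$. Row $i$ of (22) then gives
$$hz(\bar e)\ge2\delta/\varphi-2\delta\ge\delta/(2\varphi).$$
Taking the $\pi$-weighted inner product of (22) with $\bar e$, we find
$$2\delta\|\bar e\|\ge\frac h2\sum_{i,j}\pi^ia^{i,j}\|\bar e^i-\bar e^j\|^2\ge chz(\bar e)^2 .$$
Therefore
$$R'\ge c\kappa\delta/h\ge c\kappa\delta.\tag{24}$$

Next take $H^i=I/\kappa$, $\theta_t\equiv0$ and $\tilde v_k^i=c_v$. The two terms of (5) are even and odd in $\Delta_k^i$, so they are orthogonal. Thus $E_k=\mathbb E\|\sum_i\pi^ie_k^i\|^2$ satisfies
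$$E_{k+1}\ge(1-2\eta/\kappa)E_k+c\eta^2s^2 .$$
Averaging over time gives $(R')^2\ge c\kappa\eta s^2$. Multiplying by (23), we get $(R')^3\ge c\kappa^2s^2\delta$. With (24), this proves $R\ge c\Psi(\delta)$.

*Lower bound without a common stationary vector.* Let $R=R_{\rm ad}<\infty$. Theorem 1b forces $h<C/\kappa$, so (24) gives $R'\ge c\kappa^2\delta$.

Finally, take $H^i=I/\kappa$, $\theta_t\equiv0$ and $e_0=0$. Let $\tilde v_k^i=c_v$ for $i=1,2$, and $\tilde v_k^i=0$ otherwise. Under the switching rule, Lemma 3 applies with
$$g_k^i=-\tfrac12\alpha s\langle\Delta_k^i,\mathbf b\rangle\ \ (i=1,2),\qquad\|p_k\|\le\frac\alpha\kappa\|e_k\|,$$
and with $M_j=\alpha s$, $B=0$, $K=\sqrt{2d}$. It gives
$$\mathbb E\|e_{Jm}\|\ge cJ\sqrt m\,\alpha s-\frac{C\alpha}\kappa\sum_{k<Jm}\mathbb E\|e_k\| .$$
Dividing by $Jm$ and letting $J\to\infty$, we obtain $R'\ge c\kappa s\sqrt h$. Multiplying the square of this bound by the first inequality in (24) gives $(R')^3\ge c\kappa^3s^2\delta$. Hence $R_{\rm ad}\ge c\Psi(\kappa\delta)$, and (6) follows. ■

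## REFERENCES

[1] V. Erofeeva, O. Granichin, N. Amelina, Y. Ivanskiy, and Y. Jiang, "Distributed tracking via simultaneous perturbation stochastic approximation-based consensus algorithm," in *Proc. 58th IEEE Conference on Decision and Control*, 2019.

[2] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Transactions on Automatic Control*, vol. 37, no. 3, pp. 332–341, 1992.

[3] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Transactions on Automatic Control*, vol. 60, no. 6, pp. 1653–1658, 2015.

[4] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Transactions on Automatic Control*, vol. 60, no. 11, 2015.

[5] O. Granichin, V. Erofeeva, Y. Ivanskiy, and Y. Jiang, "Simultaneous perturbation stochastic approximation-based consensus for tracking under unknown-but-bounded disturbances," *IEEE Transactions on Automatic Control*, vol. 66, no. 8, pp. 3710–3717, 2021.

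[6] A. Sergeenko, V. Erofeeva, O. Granichin, O. Granichina, and A. Proskurnikov, "Convergence analysis of weighted SPSA-based consensus algorithm in distributed parameter estimation problem," *IFAC-PapersOnLine*, vol. 54, no. 7, pp. 126–131, 2021.

[7] A. Akhavan, M. Pontil, and A. B. Tsybakov, "Distributed zero-order optimization under adversarial noise," in *Advances in Neural Information Processing Systems*, 2021.

[8] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[9] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422, 2026.

[10] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," arXiv:2010.01956, 2020.

[11] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956, 2014.

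[12] I. Lobel, A. Ozdaglar, and D. Feijer, "Distributed multi-agent optimization with state-dependent communication," arXiv:1004.0969, 2010.

[13] É. Brunet, B. Derrida, A. H. Mueller, and S. Munier, "Noisy traveling waves: Effect of selection on genealogies," *Europhysics Letters*, vol. 76, no. 1, 2006.

[14] G. Baruch, M. Baruch, and Y. Goldberg, "A little is enough: Circumventing defenses for distributed learning," in *Advances in Neural Information Processing Systems*, 2019.

[15] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, pp. 197–208, 1976.

[16] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Transactions on Automatic Control*, vol. 59, no. 2, 2014.

[17] D. L. Burkholder, "Distribution function inequalities for martingales," *The Annals of Probability*, vol. 1, no. 1, pp. 19–42, 1973.
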